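# INS-GD: Near-Optimal Balance-Utility Tradeoffs for Convex Generalized Linear Losses under Individualized Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

*Individualized differential privacy* (IDP) lets each data owner choose a privacy budget, but a model trained in this way can serve its owners unevenly. Tian et al. (2026) call the resulting tension the *IDP-balance-utility tradeoff* and leave its characterization open. We characterize it for convex Lipschitz generalized linear losses, with features and benchmark in the unit ball and one model shared by all owners. We use individualized Rényi DP, with each owner either public or holding a budget at most 1. For any number of owners, sample sizes, dimension and smoothness, we determine which vectors of worst-case per-owner excess risks can be guaranteed together, up to a squared logarithm of the total sample size. We do so both for linear models and for arbitrary models. In low dimension, the guarantees do not conflict. In high dimension, linear models face a power-law tradeoff: serving a more private owner well limits what can be promised to every other owner, even a public one. For general Lipschitz losses, a ReLU network of logarithmic width removes this tradeoff. For smooth losses and small budgets, no model can remove it. Our algorithm, INS-GD, attains both frontiers.

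## 1 Introduction

A *model owner* often trains one model on data from many *data owners*. *Differential privacy* (DP) (Dwork et al., 2006) limits what this model reveals about any datum. *Individualized DP* (IDP) (Jorgensen et al., 2015; Alaggan et al., 2016) lets each owner set its own limit, and IDP-SGD (Boenisch et al., 2023) trains models under such limits.

Tian et al. (2026) show that IDP-SGD can underserve the more private owners when owners hold different kinds of data. Their algorithm, INO-SGD, reduces this imbalance. Beyond a certain point, however, their experiments show overall utility falling as balance improves. They ask for the Pareto frontier of this *IDP-balance-utility tradeoff* and for algorithms that reach it.

An owner naturally pays for its own privacy. The harder question is **(I) must the other owners pay for it too?** Sec. 3.1 answers this, in the worst case and up to logarithmic factors, for convex Lipschitz generalized linear losses with a unit-ball benchmark. For example, let owner 1 have sample size times budget equal to $M$, let owner 2 be public, and let $r_1,r_2$ be their excess-risk guarantees. In sufficiently high dimension:

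- For general Lipschitz losses, every IDP algorithm that outputs a **linear model** has $r_1r_2\gtrsim 1/M$, unless $r_1\gtrsim1$.
- For 1-smooth losses, every IDP algorithm, **whatever model it outputs**, has $r_1\sqrt{r_2}\gtrsim 1/M$, unless $r_1\gtrsim M^{-1/2}$.

The cause is the noise that hides owner 1's data. It remains in the shared model and perturbs the predictions for owner 2.

We then ask **(II) how much of this cost can be avoided?** Sec. 3.2 introduces ***individualized noise-shielded gradient descent* (INS-GD)**. It trains logarithmically many linear predictors at different noise levels and joins them through clipped differences. **Each difference cancels noise for the owners who need precision, and is too small to harm the others.** Sec. 3.3 shows that INS-GD matches our lower bounds for arbitrary models, and that its single-predictor variant matches them for linear models.

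## 2 Background and Related Works

### 2.1 (Individualized) Differential Privacy

There are $N$ owners. Owner $n$ holds $m_n$ data and has budget $\mu_n\in(0,1]\cup\{\infty\}$, where $\infty$ means public. Sizes and budgets are public. Write
$$m=\sum_n m_n,\qquad M_n=m_n\mu_n,$$
with the convention $1/\infty=0$.

**Definition 2.1 (IDP).** An algorithm $\mathcal A$ is *$\boldsymbol\mu$-IDP* if, whenever $D'$ is obtained from $D$ by replacing one datum of owner $n$, the Rényi divergences satisfy
$$\mathfrak D_\alpha(\mathcal A(D)\,\|\,\mathcal A(D'))\le \alpha\mu_n^2/2\qquad\text{for all }\alpha>1.$$

This is the individualized form of Rényi or concentrated DP (Bun & Steinke, 2016; Mironov, 2017). App. A.1 also treats $(\boldsymbol\epsilon,\delta)$-IDP.

### 2.2 Private Generalized Linear Learning and Relevance to This Work

Fix a dimension $d$ and a smoothness $H\in[1,\infty]$. We absorb the label into the loss, so a datum is a pair $z=(x,\ell)$. The feature $x\in\mathbb R^d$ has $\|x\|\le1$. The loss $\ell:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz, with $|\ell(0)|\le1$. If $H<\infty$, its derivative is $H$-Lipschitz. The class $H=1$ contains the logistic loss, and $H=\infty$ also contains the hinge loss.

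All data are independent, and owner $n$'s data follow an unknown distribution $P_n$. A *model* is a measurable function $f:\mathbb R^d\to\mathbb R$ that is bounded on the unit ball. **It is not told which owner a test point resembles.** Its risk for owner $n$ is $\mathcal L_n(f)=\mathbb E_{P_n}\ell(f(x))$. For a *linear model* $\langle\theta,\cdot\rangle$ of any norm, we write $\mathcal L_n(\theta)$, and $\widehat{\mathcal L}_n(\theta)$ for the empirical risk.

With one owner, such problems admit dimension-free private rates (Jain & Thakurta, 2014; Song et al., 2021). The cost of privacy is about $\min\{\sqrt d/M,M^{-1/2}\}$ for Lipschitz losses and $\min\{\sqrt d/M,M^{-2/3}\}$ for smooth non-negative losses (Arora et al., 2022). These rates need outputs of large norm. If the output must lie in the unit ball, the cost is $\min\{1,\sqrt d/M\}$ (Bassily et al., 2014). Our starting point is that **another owner's demand for accuracy can act as such a constraint.**

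## 3 Methodology

### 3.1 The IDP-Balance-Utility Frontier

A model owner's notion of balance selects a vector of target risks $\mathbf b\in\mathbb R^N$. Call $\mathbf b$ *feasible* if some $\theta^*$ with $\|\theta^*\|\le1$ has $\mathcal L_n(\theta^*)\le b_n$ for every $n$. This includes every point on the non-private Pareto frontier of the unit ball.

**Definition 3.1 (Achievable profile).** A profile $\mathbf r=(r_1,\dots,r_N)$ is *achievable* if some $\boldsymbol\mu$-IDP algorithm, given the data and the public vector $\mathbf b$, outputs a model $f$ such that
$$\mathbb E\,(\mathcal L_n(f)-b_n)_+\le r_n\qquad\text{for every }n,$$
for all distributions and all feasible $\mathbf b$. It is *linearly achievable* if the output can always be linear.

For $\mathbf r\in(0,1]^N$ with sorted entries $r_{(1)}\le\dots\le r_{(N)}$, define the ***noise tolerance***
$$s(\mathbf r)=\max\{d^{-1/2},\min\{\tau_1,\tau_2\}\},$$
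where
$$\tau_1=\max\Big\{r_{(1)},\sqrt{r_{(1)}/H}\Big\},\qquad \tau_2=\min_{k\le N}\max\{r_{(k)},k^{-1/2}\}.$$

Intuitively, $s$ is the largest noise per direction that all owners can accept.

- **Dimension.** Noise of scale $d^{-1/2}$ has norm about 1, so training can correct it.
- **The most demanding owner.** Noise of scale $s$ raises an expected risk by up to about $\min\{s,Hs^2\}$. This gives $\tau_1$.
- **Many demanding owners.** Each owner with $r_n<s$ also needs one direction of the noise corrected, and only about $s^{-2}$ directions can be corrected. This gives $\tau_2$.

The two frontiers are described by
$$\mathrm{lin}_n(\mathbf r)=\min\Big\{1,\ \frac1{\sqrt{m_n}}+\frac1{M_n\,s(\mathbf r)}\Big\},$$
$$\mathrm{any}_n(\mathbf r)=\min\Big\{1,\ \frac1{\sqrt{m_n}}+\frac1{M_n\max\{s(\mathbf r),r_n\}}\Big\}.$$

**Theorem 3.2 (The frontier).** There are absolute constants $c\in(0,1)$ and $C$ such that, in the setting of Sec. 2, the following holds for every $\mathbf r\in(0,1]^N$.

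**(a)** If $\mathbf r$ is achievable, then $r_n\ge c\,\mathrm{any}_n(\mathbf r)$ for all $n$. If it is linearly achievable, then $r_n\ge c\,\mathrm{lin}_n(\mathbf r)$ for all $n$.

**(b)** If $r_n\ge\mathrm{any}_n(\mathbf r)$ for all $n$, then $C\log^2(2m)\,\mathbf r$ is achievable by a one-hidden-layer ReLU network of width $O(\log 2m)$. If $r_n\ge\mathrm{lin}_n(\mathbf r)$ for all $n$, then $C\log^2(2m)\,\mathbf r$ is linearly achievable.

App. A.1 proves (a), and Sec. 3.3 gives (b). The two parts match. Indeed, $s$ is non-decreasing in $\mathbf r$, so if $\mathbf r$ meets a condition in (a), then $\min\{1,\mathbf r/c\}$ meets the corresponding condition in (b).

**Relation to existing works.** The closest works fall into three categories.

1. **Private worst-group learning.** For equal sizes and budgets, Zhou & Bassily (2024) obtain the rate $\tilde O(m_n^{-1/2}+\sqrt d/M_n)$ for general convex Lipschitz losses. Yaghini et al. (2025) and Cairney-Leeming et al. (2026) give practical private methods for constrained and worst-group training. These works use one common budget. Our losses are more specialized, but we obtain the whole region of per-owner guarantees, including the dimension-free regime.
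2. **Estimation with unequal budgets.** Fallah et al. (2024), Chaudhuri et al. (2025) and Cyffers & Ziani (2026) estimate a mean shared by all owners. That problem has a single error to minimize.
3. **Disparate impact of DP.** Bagdasaryan et al. (2019) and Sanyal et al. (2022) study the harm that DP does to small groups. Our lower bounds also constrain owners who have unlimited public data.

### 3.2 The INS-GD Algorithm

Fix a profile $\mathbf r$ and put $s=s(\mathbf r)$. Owners with $r_n<1$ are *active*, and the data of the others are ignored. Set
$$\lambda=12\ln(10m),\quad \kappa=\sqrt{2\lambda},\quad T=(10m)^4,\quad \eta=1/T,\quad B=34\lambda,\quad R_n=80\lambda r_n .$$

**Noise levels.** Let $s_j=2^js$. The algorithm has two variants.

- **Linear** assigns every active owner the level $j(n)=0$.
- **Shield** assigns the largest $j(n)\ge0$ with $s_{j(n)}\le\max\{s,r_n\}$.

Let $J$ be the largest assigned level, or 0 if no owner is active. We train $\Theta=(\theta_0,\dots,\theta_J)$, and block $\theta_j\in\mathbb R^d$ receives noise of total scale $s_j$.

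**The model.** With $[\,\cdot\,]_a$ denoting clipping to $[-a,a]$, define
$$f_\Theta(x)=\langle\theta_J,x\rangle+\sum_{j<J}\big[\langle\theta_j-\theta_{j+1},x\rangle\big]_{3\kappa s_j}.$$
This uses $2(J+1)$ ReLU units and is linear when $J=0$.

**A convex surrogate.** For owner $n$ and $z=(x,\ell)$, let
$$g_n(\Theta;z)=\ell(\langle\theta_{j(n)},x\rangle)+\sum_{j=j(n)}^{J-1}\big(|\langle\theta_j-\theta_{j+1},x\rangle|-3\kappa s_j\big)_+ .$$
Without clipping, the terms of $f_\Theta$ at levels $j\ge j(n)$ would telescope to $\langle\theta_{j(n)},x\rangle$. The penalty in $g_n$ bounds the error that clipping introduces there. The terms at lower levels have total size at most $3\kappa r_n$. Hence
$$\ell(f_\Theta(x))\le g_n(\Theta;z)+3\kappa r_n.\tag{1}$$

The surrogate is convex in $\Theta$ and **involves only the blocks that are noisy enough for owner $n$.** Let $F_n$ and $\widehat F_n$ be its population and empirical means. Let $\widetilde F_n$ be the empirical mean of $[g_n]_B$. Subgradients are computed datum by datum using a fixed rule.

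> **Algorithm 1: INS-GD.** Input: data, profile $\mathbf r$, targets $\mathbf b$.
>
> 1. Clip each $b_n$ to $[-2,2]$. Set $\Theta^0=0$ and $q_n^0=-\ln N$.
> 2. For $t=0,\dots,T-1$, with $n$ ranging over active owners:
>    - $\rho_n^t=1/(1+e^{-q_n^t})$ and $h^t=\sum_n(\rho_n^t/R_n)\nabla\widehat F_n(\Theta^t)$.
>    - $\Theta^{t+1}=\Theta^t-\eta h^t+\xi^t$, where $\xi_j^t\sim\mathcal N(0,\eta s_j^2I_d)$.
>    - $q_n^{t+1}=q_n^t+\eta\big((\widetilde F_n(\Theta^t)-b_n)/R_n-6\lambda\big)+\omega_n^t$, where $\omega_n^t\sim\mathcal N(0,\eta)$.
> 3. Let $Y=\max_{t\le T}\|\eta\sum_{t'<t}h^{t'}\|+\mathcal N(0,1)$.
> 4. If $Y\le14\sqrt\lambda$ and all $q_n^T\le30\lambda$, *accept* and return $f_{\bar\Theta}$, where $\bar\Theta=\eta\sum_{t<T}\Theta^t$. Otherwise *reject* and return 0.

All noises are independent. An owner's weight $\rho_n^t$ grows while that owner is far from its target, but never exceeds 1. This update is related to multiplicative weights and to virtual queues (Neely, 2010). Clipping increments at geometric scales resembles truncation in chaining arguments (Ossiander, 1987).

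### 3.3 Theoretical Analysis of INS-GD

In Theorems 3.3 and 3.4, assume that $r_n\ge\mathrm{lin}_n(\mathbf r)$ for all $n$ when running Linear, and that $r_n\ge\mathrm{any}_n(\mathbf r)$ for all $n$ when running Shield.

#### 3.3.1 Privacy Guarantee of INS-GD

**Theorem 3.3 (Privacy).** INS-GD, including its accept/reject decision, is $\boldsymbol\mu$-IDP for every $\mathbf b$, feasible or not.

App. A.2 proves this by Gaussian composition.

#### 3.3.2 INS-GD Attains the Frontier

**Theorem 3.4 (Utility).** If $\mathbf b$ is feasible, the output satisfies $\mathbb E(\mathcal L_n(f)-b_n)_+=O(\lambda^2r_n)$ for every $n$.

Together with Thm. 3.3, this proves Thm. 3.2(b). The usual analysis compares the iterates with a fixed $\theta^*$ and pays for noise in all $d$ directions. App. A.3 instead uses **a comparator that moves with the noise**, except in at most $s^{-2}$ directions.

The targets need not be known when the goal is to minimize the worst owner's risk. Let $\mathrm{OPT}=\min_{\|\theta\|\le1}\max_n\mathcal L_n(\theta)$.

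**Theorem 3.5 (Unknown targets).** Under either hypothesis of Thm. 3.2(b), some $\boldsymbol\mu$-IDP algorithm that is given no targets outputs a model of the corresponding form with
$$\mathbb E(\mathcal L_n(f)-\mathrm{OPT})_+=O(\lambda^{5/2}r_n)\qquad\text{for every }n.$$
Conversely, Thm. 3.2(a) still holds if achievability is defined with $\mathrm{OPT}$ in place of each $b_n$.

The proof is in App. A.4.

## 4 Case Studies

We now evaluate the frontier in several regimes. Define owner $n$'s *standalone rate*
$$r_n^\circ=\min\Big\{1,\ m_n^{-1/2}+\min\big\{\sqrt d/M_n,\ M_n^{-1/2},\ H^{1/3}M_n^{-2/3}\big\}\Big\},$$
where the inner minimum is 0 for a public owner. Up to constants, this is what the frontier formula gives for $N=1$. Since $\max\{s,r_n\}\le\max\{d^{-1/2},r_n,\sqrt{r_n/H}\}$, every achievable profile has $r_n=\Omega(r_n^\circ)$.

### 4.1 When Each Owner Pays Only for Itself

**Corollary 4.1.** The profile $C\log^2(2m)\,\mathbf r^\circ$ is

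1. linearly achievable if $d\le\min\{M_n,(HM_n)^{2/3}\}$ for every $n$;
2. achievable in every dimension if $H=\infty$.

*Proof.* We use $s\ge d^{-1/2}$. In the first case the inner minimum is $\sqrt d/M_n$, so $r_n^\circ\ge\mathrm{lin}_n(\mathbf r^\circ)$. In the second it is $\sqrt d/M_n$ or $M_n^{-1/2}$, and either gives $r_n^\circ\ge\mathrm{any}_n(\mathbf r^\circ)$. Apply Thm. 3.2(b). ∎

### 4.2 When the Other Owners Pay Too

**Corollary 4.2.** Let $\mathbf r\in(0,1]^N$ and $c'=c^2/2$, and let owner $n$ have $1\le M_n\le d$.

1. Suppose $H=\infty$, $\mathbf r$ is linearly achievable, and $r_n\le c'\min\{1,\sqrt d/M_n\}$. Then every owner $k$ has $r_k\ge c'/(M_nr_n)$.
2. Suppose $H=1$, $\mathbf r$ is achievable, and $r_n\le c'M_n^{-1/2}$. Then every owner $k$ has $r_k\ge c'/(M_nr_n)^2$.

*Proof.* Thm. 3.2(a) bounds $s$, respectively $\max\{s,r_n\}$, from below by $c/(M_nr_n)$. This exceeds $d^{-1/2}$, and in the second case it also exceeds $r_n$. Hence $\tau_1\ge c/(M_nr_n)$. ∎

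Consider two owners, with $M=M_1\ge1$ and owner 2 public. Suppose $r_2$ is at most owner 1's standalone privacy cost and $d,m_2\ge r_2^{-2}$. Up to the factors in Thm. 3.2, the best $r_1$ is $m_1^{-1/2}$ plus the following term.

| Losses | Owner 1 alone | Shared linear model | Shared arbitrary model |
|---|---|---|---|
| $H=\infty$ | $M^{-1/2}$ | $\min\{1,\ 1/(Mr_2)\}$ | $M^{-1/2}$ |
| $H=1$ | $M^{-2/3}$ | $\min\{1,\ 1/(M\sqrt{r_2})\}$ | $\min\{M^{-1/2},\ 1/(M\sqrt{r_2})\}$ |

**The price of balance.** Take $H=1$, large $M$, $m_1\ge M^{4/3}$ and $d,m_2\ge M^2$. Let a fraction $\pi\in[M^{-1/2},1/2]$ of future users resemble owner 1, so the overall guarantee is $\pi r_1+(1-\pi)r_2$.

- The profile $(\pi^{-1/3},\pi^{2/3})\,M^{-2/3}$ is achievable up to logarithmic factors. Its overall guarantee is $\tilde O(\pi^{2/3}M^{-2/3})$.
- Giving the worse-off owner its optimal rate $O(M^{-2/3})$ forces an overall guarantee of $\Omega(M^{-2/3})$, for any model.

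Up to logarithmic factors, the price is therefore $\pi^{-2/3}$, which can reach $M^{1/3}$.

## 5 Conclusion and Discussion

We have determined the worst-case IDP-balance-utility frontier for convex Lipschitz generalized linear losses, up to a squared logarithm. In high dimension, one part of the tradeoff comes from insisting on a linear model, and shielding removes it. For smooth losses, another part remains for every model.

**Limitations.** The results concern scalar predictions and convex risks, not classification accuracy. Particular distributions may be much easier than the worst case. The tradeoff for arbitrary models exceeds the sampling error only when $\mu_n\ll1$. Finite budgets above 1 are not covered. INS-GD uses $O(m^4)$ iterations, which we have not tried to reduce, and we report no experiments.

## A Additional Theoretical Results

### A.1 Proof and Discussions for Theorem 3.2(a)

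*Proof outline.* Owner $n$ holds a hidden signal. Other owners hold data that reveal nothing about it, but their targets force the predictions to be small. Privacy then limits how well small predictions can correlate with the signal. For arbitrary models we use a private Assouad argument (cf. Acharya et al., 2021; Arora et al., 2022). For linear models we use fingerprinting (Bun et al., 2014) in its score form (Cai et al., 2023).

*Full proof.* Fix $n$ and write $r=r_n$, $\mu=\mu_n$ and $M=M_n$. Let $o$ be an owner with $r_o=r_{(1)}$.

For $w>0$, put $\phi_w(\hat y)=w\ln\cosh(\hat y/(2w))$. A datum with *label* $y\in\{\pm1\}$ and *scale* $w\ge1/H$ has the loss
$$\hat y\mapsto\phi_w(\hat y)-y\hat y/2=w\ln\frac{1+e^{-y\hat y/w}}2 .$$
This loss is admissible. For $w=1$, it is the logistic loss minus $\ln2$. For $|\beta|\le1$,
$$\min\Big\{\frac{\hat y^2}{12w},\frac{|\hat y|}6\Big\}\le\phi_w(\hat y)\le\frac{\hat y^2}{8w},\qquad \phi_w(\hat y)-\frac{\beta\hat y}2\ge-w\beta^2.\tag{2}$$
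The first pair follows from $\frac13\min\{a^2,|a|\}\le\ln\cosh a\le a^2/2$. The last holds because the convex conjugate of $\ln\cosh$ is $\frac12\sum_\pm(1\pm\beta)\ln(1\pm\beta)\le\beta^2$.

A *blank* datum has feature 0 and a uniformly random label. Its expected loss is non-negative, and is zero for linear models. Owners not mentioned below hold blank data and have target 0.

**Step 1: sampling error.** Let $a=1/(2\sqrt{m_n})$. Give owner $n$ the feature $e_1$ and the loss $\hat y\mapsto-y\hat y$, where $y\in\{\pm1\}$ has mean $\pm a$. The target $-a$ is feasible, and a model with $\pm f(e_1)\le0$ exceeds it by at least $a$. The two sample distributions have total variation distance at most $\sqrt{1-(1-a^2)^{m_n}}\le1/2$. Thus $2r\ge a/2$, that is,
$$r\ge1/(8\sqrt{m_n}).\tag{3}$$

We may now assume $\mu\le1$ and $r\le1/256$. It remains to show $rM\max\{s,r\}=\Omega(1)$ for arbitrary models and $rMs=\Omega(1)$ for linear models.

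**Step 2: a constraint from many owners.** Suppose $\max\{d^{-1/2},\tau_2\}\le\sigma\le1/64$. Set
$$k=\lfloor(64\sigma)^{-2}\rfloor,\quad u=k^{-1/2},\qquad\text{so that}\quad 64\sigma\le u\le64\sqrt2\,\sigma,\quad 2k\le d.\tag{4}$$
By the definition of $\tau_2$, at least $\sigma^{-2}\ge4k+1$ owners have $r_i\le\sigma$. Assign $4k$ of them, other than $n$, to the pairs $(j,y)\in[2k]\times\{\pm1\}$. Owner $(j,y)$ holds only the feature $e_j$ with label $y$ and scale 1, and has target $u$.

Every $\theta^*$ with $\|\theta^*\|_\infty\le u$ meets these targets. The risk of owner $(j,y)$ is at least $-yf(e_j)/2$, so achievability gives
$$\mathbb E\,(|f(e_j)|-2u)_+\le4\sigma\qquad(j\le2k).\tag{5}$$

**Step 3: arbitrary models.** Put $\gamma=8r$. We will choose $k\le d$ with $u=k^{-1/2}\ge2\gamma$, and a scale $w\ge\max\{u,1/H\}$. Put $p=\gamma/u\le1/2$.

Draw $\mathbf y\in\{\pm1\}^k$ uniformly. With probability $p$, a datum of owner $n$ has feature $e_j$, for uniform $j\in[k]$, and label $y_j$. Otherwise it is blank. The unit vector $\theta^*=u\mathbf y$ has risk at most $-3pu/8=-3r$.

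Write $f_j=f(e_j)$ and $\beta_j=\mathbb E[y_j\mid f,\mathbf y_{-j}]$. We claim that
$$\mathbb E\beta_j^2\le2(M\gamma u)^2.\tag{6}$$

Let $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For neighboring datasets, the output laws satisfy $\mathrm{Hel}^2\le\mathfrak D_2\le\mu^2$. Fix $\mathbf y_{-j}$, and let $Q_\pm$ be the output laws for $y_j=\pm1$. The two samples can be coupled to differ in $X\sim\mathrm{Bin}(m_n,p/k)$ data. By (3), $\mathbb EX=m_n\gamma u\ge1$. The triangle inequality for $\mathrm{Hel}$ and the joint convexity of $\mathrm{Hel}^2$ give
$$\mathrm{Hel}^2(Q_+,Q_-)\le\mu^2\,\mathbb EX^2\le2(M\gamma u)^2 .$$
Moreover,
$$\mathbb E[\beta_j^2\mid\mathbf y_{-j}]=\frac12\int\frac{(dQ_+-dQ_-)^2}{dQ_++dQ_-}\le\mathrm{Hel}^2(Q_+,Q_-).$$
This proves (6).

*(i) The bound with $\sigma=\max\{r,d^{-1/2},\tau_1\}$.* Choose $k=\min\{d,\lfloor(2\gamma)^{-2}\rfloor\}$, so $2\gamma\le u\le32\sigma$. Put
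$$w=\max\{u,1/H\},\qquad \nu=\frac r{2r_o+u^2/w}.$$
A *neutral* datum has feature $e_j$, for uniform $j\in[k]$, and an independent uniform label at scale $w$. The expected loss of $\theta^*$ on it is at most $u^2/(8w)$.

- If $o\ne n$, give owner $o$ neutral data. Set $b_n=-3r$, $b_o=u^2/(8w)$ and $S=\mathcal L_n(f)+\nu\mathcal L_o(f)$.
- If $o=n$, then $\nu\le1/2$. Replace mass $\nu$ of owner $n$'s blank data by neutral data, which preserves (6). Set $b_n=-3r+\nu u^2/(8w)$ and $S=\mathcal L_n(f)$.

In both cases the targets are feasible for every $\mathbf y$, and achievability gives $\mathbb ES\le-r$. On the other hand, (2) and (6) give
$$\mathbb ES\ge\frac1k\sum_j\mathbb E\Big[(p+\nu)\phi_w(f_j)-\frac{p\beta_jf_j}2\Big]\ge-\frac{wp^2}{p+\nu}\cdot2(M\gamma u)^2\ge-\frac{2wM^2\gamma^4}{\nu}.$$
Hence $r^2\le2M^2\gamma^4(2wr_o+u^2)$. Since $wr_o\le\max\{u^2,\tau_1^2\}$, we obtain $rM\sigma=\Omega(1)$. In particular, $rM=\Omega(1)$.

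*(ii) The bound with $\sigma=\max\{r,d^{-1/2},\tau_2\}$.* If $\sigma>1/64$, it follows from $rM=\Omega(1)$. Otherwise use Step 2, with $w=1$ and $b_n=-3r$. We have $\mathcal L_n(f)\ge-\frac p{2k}\sum_jy_jf_j$ and $\mathbb E\mathcal L_n(f)\le-2r$. Split each $f_j$ into $[f_j]_{2u}$ and the remainder. Then (5) and (6) give
$$\frac u2=\frac{4r}p\le\frac1k\sum_j\mathbb E[y_jf_j]\le2\sqrt2\,M\gamma u^2+\frac u{16}.$$
So again $rM\sigma=\Omega(1)$.

The smaller of these two values of $\sigma$ is $\max\{s,r\}$. This proves the claim for arbitrary models.

**Step 4: linear models.** If $s\ge r$, Step 3 suffices. Otherwise put $\sigma=s<r$ and define $k,u$ by (4). Let
$$K=2k,\qquad\gamma=16r,\qquad a=\sqrt2\,\gamma .$$
Then $1/K\le4096\sigma^2\le\gamma\le1/16$. All features will lie in $\mathbb R^K$, so we restrict the output $\theta$ to these coordinates.

Draw independent uniform angles $\psi_1,\dots,\psi_k$. Let $v\in\mathbb R^K$ have two-dimensional blocks $v_{[j]}=a(\cos\psi_j,\sin\psi_j)$. A datum of owner $n$ has label $+1$, scale 1 and feature $\zeta/\sqrt K$, where $\zeta\in\{\pm1\}^K$ has independent coordinates and mean $v$.

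For $\theta^*=v/\|v\|$, we have $\|\theta^*\|_\infty\le u$ and
$$\mathcal L_n(\theta^*)\le-\gamma/2+(\gamma^2+1/K)/8\le-\gamma/4=:b_n .$$
Since $\phi_1\ge0$, every $\theta$ satisfies
$$\langle\theta,v\rangle/\sqrt K\ge\gamma/2-2(\mathcal L_n(\theta)-b_n)_+.\tag{7}$$

We next use the other owners to obtain a post-processing $\theta'$ of $\theta$ with
$$\|\theta'\|\le32,\qquad\mathbb E\langle\theta',v\rangle/\sqrt K\ge\gamma/8.\tag{8}$$
At least one of the following cases applies.

*Case $\tau_1\le\sigma$.* Here $r_o<r$, so $o\ne n$. Give owner $o$ uniform features in $\{\pm K^{-1/2}\}^K$ and independent uniform labels at scale $w=\max\{u,1/H\}$. The vector $\theta^*$ meets the target $b_o=u^2/(16w)$. Also $r_o\le u^2/w$, because $u\ge\tau_1$.

Suppose $\|\theta\|>32$. The fourth-moment form of Khintchine's inequality gives $\mathbb E_x|\langle\theta,x\rangle|\ge\|\theta\|/\sqrt{3K}\ge13u$. By Jensen's inequality and (2),
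$$\mathcal L_o(\theta)\ge\phi_w(13u)\ge\frac{13u^2}{6w}>b_o+2r_o .$$
Markov's inequality therefore gives $\Pr[\|\theta\|\le32]\ge1/2$. Take $\theta'=\theta\,\mathbf 1\{\|\theta\|\le32\}$. By (7), the expectation in (8) is at least $\gamma/4-2r=\gamma/8$.

*Case $\tau_2\le\sigma$.* Use Step 2, and let $\theta'$ clip each coordinate of $\theta$ at $2u$. Then $\|\theta'\|\le2\sqrt2$. By (5),
$$\mathbb E|\langle\theta-\theta',v\rangle|/\sqrt K\le4a\sigma\sqrt K=8\gamma\sigma/u\le\gamma/8 .$$
Together with (7), this proves (8).

It remains to bound the correlation in (8) using privacy. A dot denotes differentiation with respect to the angle of the relevant block. The score of $\zeta$ for $\psi_j$ is
$$S_j(\zeta)=\sum_{l\in\text{block }j}\frac{\dot v_l\zeta_l}{1+v_l\zeta_l}.$$
Given the angles, these scores are independent and centered, with variances at most $2a^2$. Put
$$W(\theta',\zeta)=\sum_j\langle\theta'_{[j]},\dot v_{[j]}\rangle S_j(\zeta).$$
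The function $\mathbb E[\theta'\mid\boldsymbol\psi]$ is a polynomial in $v$, and $\ddot v_{[j]}=-v_{[j]}$. Integrating by parts on each circle gives
$$\mathbb E\langle\theta',v\rangle=\sum_j\mathbb E\big\langle\partial_{\psi_j}\mathbb E[\theta'_{[j]}\mid\boldsymbol\psi],\dot v_{[j]}\big\rangle=\sum_{i=1}^{m_n}\mathbb E\,W(\theta',\zeta^{(i)}),$$
where $\zeta^{(i)}$ belongs to owner $n$'s $i$-th datum.

Let $\theta''$ be the post-processed output after that datum is replaced by a fresh draw. Given the angles, $\theta''$ is independent of $\zeta^{(i)}$. Thus $W(\theta'',\zeta^{(i)})$ has mean 0 and second moment at most $2\cdot32^2a^4$.

For neighboring output laws $P,Q$, we have $\chi^2(P\|Q)\le e^{\mu^2}-1\le2\mu^2$. By Cauchy–Schwarz,
$$\mathbb E_PW\le\mathbb E_QW+\mu\sqrt{2\,\mathbb E_QW^2}.\tag{9}$$
Apply (9) conditionally on the angles and both datasets, and then average using Jensen's inequality. This gives $\mathbb EW(\theta',\zeta^{(i)})\le64\mu a^2=128\mu\gamma^2$. By (8),
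$$\gamma/8\le128M\gamma^2/\sqrt K\le128\cdot64\,M\gamma^2\sigma .$$
Hence $rMs=\Omega(1)$. ∎

*Remark (Logistic loss).* When $H=1$, Steps 2–4 use only the logistic loss. So whenever (3) holds, the privacy terms are necessary even for that single loss.

*Remark ($(\boldsymbol\epsilon,\delta)$-IDP).* The lower bound for owner $n$ also holds under $(\boldsymbol\epsilon,\delta)$-IDP, with $\mu=\epsilon_n\le1$, provided $\delta\le\epsilon_n^2/(3\sqrt m)$. Privacy was used in two places.

- Neighboring output laws are a common post-processing of $\big(\delta,\frac{(1-\delta)e^\mu}{1+e^\mu},\frac{1-\delta}{1+e^\mu},0\big)$ and its reversal (Kairouz et al., 2015). Hence $\mathrm{Hel}^2\le2\delta+\mu^2/4\le\mu^2$.
- In place of (9), we have $\mathbb E_PW\le\mathbb E_QW+2\mu\,\mathbb E_Q|W|+2\delta\sup|W|$. Applying (3) to owner $o$ gives $\sigma\ge1/(8\sqrt m)$. Thus $\sup|W|\le64a^2\sqrt k\le8a^2\sqrt m$, and the last term is $O(\mu a^2)$.

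Conversely, Definition 2.1 with $\mu_n=\epsilon_n/(2\sqrt{\ln(e/\delta)})$ implies $(\boldsymbol\epsilon,\delta)$-IDP (Bun & Steinke, 2016).

### A.2 Proof of Theorem 3.3

We first record consequences of the hypothesis on $\mathbf r$. We have $s\ge r_{(1)}\ge m^{-1/2}$ and $s_J\le1$, so $J+1\le\min\{\lambda,m\}$. Also $27\le\lambda\le28m$. Every active owner satisfies
$$r_n\ge m_n^{-1/2},\qquad M_nr_n\ge1,\qquad 1/s_{j(n)}\le2M_nr_n.\tag{10}$$
Each block of a subgradient of $g_n$ has norm at most 2, and the blocks below $j(n)$ vanish. In particular, $g_n$ is $2\sqrt\lambda$-Lipschitz in $\Theta$.

We use adaptive Gaussian composition (Bun & Steinke, 2016; Mironov, 2017). Suppose that, given the earlier releases, each release is Gaussian with a fixed covariance, and its means on two datasets are within Mahalanobis distance $\Delta_t$. Then the transcripts satisfy $\mathfrak D_\alpha\le\frac\alpha2\sum_t\Delta_t^2$.

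Release all $\Theta^t$, all $q_n^t$, and $Y$. The weights are functions of earlier releases and are at most 1. Replacing one datum of an active owner $n$ changes

- the mean of each block $j\ge j(n)$ of $\Theta^{t+1}$ by at most $4\eta/(m_nR_n)$;
- the mean of $q_n^{t+1}$ by at most $2B\eta/(m_nR_n)$;
- the mean of $Y$ by at most $4\sqrt\lambda/(m_nR_n)$.

No other conditional mean changes. Since $\sum_{j\ge j(n)}s_j^{-2}\le\frac43s_{j(n)}^{-2}$, (10) gives
$$\sum_t\Delta_t^2\le\frac{\frac{64}3s_{j(n)}^{-2}+4B^2+16\lambda}{m_n^2R_n^2}\le\mu_n^2\,\frac{86+4624\lambda^2+16\lambda}{6400\lambda^2}\le\mu_n^2 .$$
The decision and the output are functions of the transcript. ∎

### A.3 Proof of Theorem 3.4

*Proof outline.* We construct a moving comparator that nearly meets all targets at every iteration. A potential argument then shows that a run with feasible targets accepts. Finally, acceptance implies small empirical risks, and these generalize.

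*Full proof.* Let $\theta^*$ witness feasibility. Its risks lie in $[-2,2]$, so clipping the targets preserves feasibility and does not increase them. Sums over $n$ range over active owners. Define the convex functions
$$G_n=(\widehat F_n-b_n)/R_n-6\lambda .$$

**Step 1: the moving comparator.** We define an orthogonal projection $\Pi$ that depends on the data but not on the noise.

- If $s=d^{-1/2}$, let $\Pi=I_d$.
- Otherwise $s=\min\{\tau_1,\tau_2\}$, and $\Pi$ projects onto the span of $\{\nabla\widehat{\mathcal L}_n(\theta^*):r_n<s\}$.

In the second case, suppose that exactly $k\ge1$ owners have $r_n<s$. Then $s\le\tau_2$ forces $s\le k^{-1/2}$. Likewise, $s\le\tau_1$ forces $H<\infty$ and $Hs^2\le r_{(1)}$, so the gradients above exist. In all cases $\operatorname{rank}\Pi\le s^{-2}$.

Let $Z^t=\sum_{t'<t}\xi^{t'}$ be the accumulated noise. Set
$$U^t=(\theta^*,\dots,\theta^*)+Z^t-(\Pi Z_0^t,0,\dots,0),\qquad e^t=\Theta^t-U^t,\qquad \pi^t=(\Pi\xi_0^t,0,\dots,0).$$
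Then $e^{t+1}=e^t-\eta h^t+\pi^t$. Define the potential
$$\Phi^t=\tfrac12\|e^t\|^2+\sum_n\Psi(q_n^t),\qquad\Psi(q)=\ln(1+e^q).$$
Given the data and the past, $X^t=\langle\pi^t,e^t\rangle+\sum_n\rho_n^t\omega_n^t$ is a centered Gaussian with variance $V^t\le\eta(2\Phi^t+\sum_n\rho_n^t)$.

**Step 2: a good event.** Let $\mathcal E$ be the event that the following hold for all owners, levels, iterations and training features $x$:

- **(E1)** $\widehat{\mathcal L}_n(\theta^*)\le\mathcal L_n(\theta^*)+2\kappa/\sqrt{m_n}$.
- **(E2)** $|\langle Z_j^t,x\rangle|\le\kappa s_j$ and $|\langle(I_d-\Pi)Z_0^t,x\rangle|\le\kappa s$.
- **(E3)** $\|\Pi\xi_0^t\|\le2\kappa\sqrt\eta$ and $\|\Pi Z_0^t\|\le2\kappa$.
- **(E4)** $|\omega_n^t|\le\kappa\sqrt\eta$, $|\sum_t\omega_n^t|\le\kappa$, and the noise in $Y$ has magnitude at most $\kappa$.
- **(E5)** $\sum_{t'<t}X^{t'}\le\lambda+\frac12\sum_{t'<t}V^{t'}$.

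Each inequality fails with probability at most $2e^{-\lambda}$. For (E1) this is Hoeffding's inequality, and for (E2) and (E4) it is the Gaussian tail bound. For (E3), the norm of a centered Gaussian vector exceeds $1+\kappa$ times its root mean square with probability at most $e^{-\kappa^2/2}$. For (E5), apply Markov's inequality to the mean-one martingale $\exp(\sum X^{t'}-\frac12\sum V^{t'})$.

There are at most $20Tm^2$ inequalities, so $\Pr[\mathcal E^c]\le(10m)^{-6}$. Steps 3–5 take place on $\mathcal E$.

**Step 3: two consequences.** First, the penalties in $g_n$ vanish at $Z^t$ by (E2). So $|g_n(Z^t;z)|\le1+\kappa\le2\lambda$ on the training data. By the Lipschitz bound on $g_n$,
$$\|\Theta^t-Z^t\|\le16\sqrt\lambda\quad\Longrightarrow\quad\widetilde F_n(\Theta^t)=\widehat F_n(\Theta^t).\tag{11}$$

Second, the penalties also vanish at $U^t$. We claim that $\widehat F_n(U^t)\le\widehat{\mathcal L}_n(\theta^*)+\lambda r_n$.

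- If $r_n\ge s$, each prediction moves by at most $\kappa s_{j(n)}\le\lambda r_n$.
- If $r_n<s=d^{-1/2}$, then $j(n)=0$ and $U_0^t=\theta^*$.
- Otherwise $j(n)=0$, and $U_0^t-\theta^*$ is orthogonal to $\nabla\widehat{\mathcal L}_n(\theta^*)$. Smoothness bounds the increase by $\frac H2\kappa^2s^2\le\lambda r_n$.

With (E1), (10) and feasibility, we get $\widehat F_n(U^t)\le b_n+R_n$. Therefore
$$G_n(U^t)\le1-6\lambda.\tag{12}$$

**Step 4: feasible targets are accepted.** We prove by induction that
$$\Phi^t\le11\lambda(1+\eta)^t<30\lambda\qquad(t\le T).\tag{13}$$
Initially, $\Phi^0\le(J+1)/2+1\le\lambda$. Whenever (13) holds, (E3) gives
$$\|\Theta^t-Z^t\|\le\sqrt{60\lambda}+\sqrt\lambda+2\kappa\le12\sqrt\lambda.\tag{14}$$
By (11), the increment of $q_n^t$ is then $\Delta=\eta G_n(\Theta^t)+\omega_n^t$. Also
$$|G_n(\Theta^t)|\le(B+2)/R_n+6\lambda\le169m,$$
so $|\Delta|\le1$ by (E4). It follows that
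$$\Psi(q_n^{t+1})-\Psi(q_n^t)=\ln\big(1+\rho_n^t(e^\Delta-1)\big)\le\rho_n^t(\Delta+\Delta^2),$$
where $\Delta^2\le2\eta^2(169m)^2+4\lambda\eta$.

For the other part of the potential,
$$\tfrac12\|e^{t+1}\|^2-\tfrac12\|e^t\|^2\le-\eta\langle h^t,e^t\rangle+\langle\pi^t,e^t\rangle+\eta^2\|h^t\|^2+\|\pi^t\|^2 .$$
Here $\|h^t\|\le\sum_n2\sqrt\lambda/R_n\le m^{3/2}$ and $\|\pi^t\|^2\le8\lambda\eta$. Convexity and (12) give
$$\langle h^t,e^t\rangle\ge\sum_n\rho_n^t\big(G_n(\Theta^t)+6\lambda-1\big).$$

When we add the two parts, the terms $\eta\rho_n^tG_n(\Theta^t)$ cancel. Since $\eta m^3(1+2\cdot169^2)\le7\le\lambda$,
$$\Phi^{t+1}-\Phi^t\le X^t-\eta(2\lambda-1)\sum_n\rho_n^t+9\lambda\eta .$$
Sum over the iterations so far and apply (E5). The negative term absorbs the weights that appear in $V^t$. This leaves
$$\Phi^{t+1}\le11\lambda+\eta\sum_{t'\le t}\Phi^{t'}\le11\lambda(1+\eta)^{t+1},$$
which completes the induction.

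Now $q_n^T\le\Psi(q_n^T)\le30\lambda$. Since $\Theta^t-Z^t=-\eta\sum_{t'<t}h^{t'}$, (14) and (E4) give $Y\le14\sqrt\lambda$. The run accepts.

**Step 5: acceptance implies small empirical risks.** This step does not use feasibility. If the run accepts, then (E4) gives $\|\Theta^t-Z^t\|\le16\sqrt\lambda$ for all $t$. By (11) and convexity,
$$G_n(\bar\Theta)\le\eta\sum_{t<T}G_n(\Theta^t)=q_n^T+\ln N-\sum_t\omega_n^t\le32\lambda .$$
With $\bar Z=\eta\sum_{t<T}Z^t$, we conclude that
$$\widehat F_n(\bar\Theta)\le b_n+38\lambda R_n,\qquad\|\bar\Theta-\bar Z\|\le16\sqrt\lambda.\tag{15}$$

**Step 6: population risks.** Let
$$\Gamma_n=\sup_{\|\Theta-\bar Z\|\le16\sqrt\lambda}|F_n(\Theta)-\widehat F_n(\Theta)| .$$
We use the following consequence of symmetrization and contraction (Ledoux & Talagrand, 1991). If the functions $\varphi_z$ are 1-Lipschitz with $\varphi_z(0)=0$, then the expected uniform deviation of the empirical mean of $\varphi_z(\langle w,x\rangle)$ over $\|w\|\le R$ is at most $4R/\sqrt{m_n}$.

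The center $\bar Z$ is independent of the data, so we may condition on it. The surrogate has at most $\lambda$ summands. At $\bar Z$, each has second moment $O(1)$ over the noise and the datum, and so contributes $O(m_n^{-1/2})$ in expectation. Its change from $\bar Z$ to $\Theta$ has the form above with $R=32\sqrt\lambda$. Hence
$$\mathbb E\Gamma_n=O(\lambda^{3/2}m_n^{-1/2}).\tag{16}$$
On $\mathcal E$, (1) and (15) give
$$(\mathcal L_n(f)-b_n)_+\le38\lambda R_n+3\kappa r_n+\Gamma_n$$
for every active owner. The right-hand side has expectation $O(\lambda^2r_n)$.

Finally, for every owner and every outcome,
$$(\mathcal L_n(f)-b_n)_+\le3+3\kappa+\|\bar\Theta-\bar Z\|+\mathbb E_{x\sim P_n}|\langle\bar Z_J,x\rangle| .\tag{17}$$
The last term has second moment at most 1, and $\|\bar\Theta-\bar Z\|\le m^{3/2}$ always. By Cauchy–Schwarz, $\mathcal E^c$ contributes $O(m^{-3/2})=O(r_n)$. An inactive owner has $r_n=1$, and for it (15) and (17) bound the contribution of $\mathcal E$ by $O(\sqrt\lambda)$. ∎

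### A.4 Proof of Theorem 3.5

Let $Q=1+\lceil\log_2(4m)\rceil\le\lambda$. Run INS-GD $Q$ times, with budgets $\boldsymbol\mu/\sqrt Q$ and profile $\mathbf r'=\min\{1,\sqrt Q\,\mathbf r\}$. These satisfy the hypothesis of Sec. 3.3, because $s(\mathbf r')\ge s(\mathbf r)$.

In each run, all owners have the same target. The first target is 2. The remaining runs bisect $[-2,2]$, moving down after acceptance and up after rejection. Return the model from the last accepted run, or 0 if there is none. By Thm. 3.3 and composition, this procedure is $\boldsymbol\mu$-IDP.

Define each run's event $\mathcal E$ using a vector $\theta^*$ that attains $\mathrm{OPT}$. The probability bound in Step 2 of App. A.3 holds for adaptively chosen targets, feasible or not. So all these events hold together with probability at least $1-Q(10m)^{-6}$.

When they do, Step 4 shows that every rejected target is below $\mathrm{OPT}$. The last accepted target is therefore at most $\mathrm{OPT}+1/m$. By Step 5 and (1), an active owner's excess over $\mathrm{OPT}$ is at most
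$$1/m+O(\lambda^2r'_n)+\sum_{\text{runs}}\Gamma_n .$$
Each run's $\bar Z$ is independent of the data, so (16) applies to every run. The expectation is thus $O(\lambda^{5/2}r_n)$.

For the remaining cases use (17), summing its last term over the runs. The failure event contributes $O(Q^{3/2}m^{-3/2})=O(\lambda^{3/2}r_n)$. An inactive owner has $r_n\ge Q^{-1/2}$, and its contribution on the good events is $O(\lambda)=O(\lambda^{3/2}r_n)$.

For the converse, note that every instance in App. A.1 has losses with $\ell(0)=0$ and targets with $|b_n|\le1$. Subtract $b_n$ from each loss of owner $n$. The losses remain admissible, and now $\mathrm{OPT}\le0$. A guarantee relative to $\mathrm{OPT}$ on the shifted instance therefore implies the same guarantee relative to $\mathbf b$ on the original one. The proof in App. A.1 then applies unchanged. ∎
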